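# Uniformity constants and the convergence order of Gaussian models in contraction methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction methods model the objective by Gaussian kernel interpolation on quasi-uniform samples. We ask how the uniformity constant $\tau$ affects the order of convergence when the objective has finite smoothness $s$ and the kernel width is tuned optimally. First, we show that no quasi-uniform family of sample sets attains the order $s$. Then we determine the loss up to constant factors. The best sets attain the order $s(1-\Theta(\tau^{-n}))$ on a smooth domain in $\mathbb R^n$, and $s(1-\Theta(\tau^{-1}))$ on a domain with a corner. Finally, we show that every quasi-uniform family attains a positive order, and that the worst order is $s\,\Theta(\tau^{-2})$. The results hold for hierarchical low-frequency dominant functions and for Hölder functions.

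## 1 Introduction

Let $f$ be continuous on a compact set $\Omega\subset\mathbb R^n$ and expensive to evaluate. The contraction method of Luo and Xu (2019) minimizes $f$ by repeatedly fitting a model and discarding the points where the model is high. A step is taken only when the uniform error of the model is below a tolerance. The cost of the method therefore depends on how fast this error falls as samples are added.

Their analysis combines three objects. The objective is a hierarchical low-frequency dominant function (HLFDF), which has a finite smoothness $s$. The model is the interpolant with kernel $e^{-\sigma^2|x|^2}$. The sample set $\chi$ is quasi-uniform with *uniformity constant* $\tau$, meaning that $h_\chi\le\tau q_\chi$, where
$$
h_\chi=\max_{x\in\Omega}\operatorname{dist}(x,\chi),\qquad q_\chi=\tfrac12\min_{x\ne y\in\chi}|x-y|.
$$
Their Lemma 5 asserts that the error is $O(h_\chi^s)$ for any $\tau$, and their sampling strategy aims to make $\tau$ small. However, the proof of that lemma uses a sampling inequality whose constant depends on $\sigma$, while $\sigma$ grows at least like $1/q_\chi$. This leaves a natural question.

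> Which order does Gaussian interpolation attain on sets with uniformity constant $\tau$, if $\sigma$ is chosen as well as possible?

We show that the order is a fraction of $s$, with the following extreme values.

| | Smooth boundary | Domain with a corner |
|---|---|---|
| Best sample sets | $1-\Theta(\tau^{-n})$ | $1-\Theta(\tau^{-1})$ |
| Worst sample sets | $\Theta(\tau^{-2})$ | $\Theta(\tau^{-2})$ |

A small uniformity constant thus excludes both very bad designs and nearly optimal ones.

### 1.1 Related Work

**Kernels of finite smoothness.** For Sobolev kernels, quasi-uniform interpolation attains the expected order even for targets outside the native space, and $\tau$ enters only the constant (Narcowich et al., 2006). Wenzel and Santin (2026) study the optimal shape parameter for such kernels.

**Gaussian kernels.** Exponential convergence is classical for targets in the native space (Madych and Nelson, 1992), and oversampling near the boundary improves the bounds (Rieger and Zwicknagl, 2014). For finitely smooth targets, Hangelbroek et al. (2012) obtain the full order, up to logarithms, on the infinite lattice. Adcock et al. (2022) treat bounded domains by least squares, with centers outside the domain. We know of no earlier algebraic rate for exact Gaussian interpolation of Hölder functions on arbitrary quasi-uniform sets, and no earlier result on how the order depends on $\tau$.

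**Saturation and instability.** Narrow Gaussians leave a saturation error (Maz'ya and Schmidt, 2007; Boyd, 2010). Wide Gaussians on an interval show a Runge phenomenon unless the nodes cluster (Platte and Driscoll, 2005). Platte et al. (2011) used the inequality of Coppersmith and Rivlin (1992) to show that high accuracy from equispaced samples forces instability. Section 4 follows their principle.

**Selection from candidate sets.** Maximizing a determinant over a norming set is a standard way to obtain stable nodes (Calvi and Levenberg, 2008); see Karvonen et al. (2021) for Fekete points of kernels. Section 5 uses this idea.

### 1.2 Contributions

1. We prove that every quasi-uniform family loses part of the order, whatever the kernel width (Theorem 2). The key step is that accuracy on one fixed function forces accuracy on a whole band of frequencies (Lemma 7).
2. We construct sets whose loss matches this bound (Theorem 3). On smooth domains they are selected from staggered boundary layers (Lemma 9).
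3. We prove algebraic convergence on all quasi-uniform sets, with the sharp dependence on $\tau$ (Theorem 4).

### 1.3 Paper Organization

Section 2 states the main theorem, and Section 3 develops estimates for Gaussian interpolation. Section 4 proves that the loss is unavoidable. Sections 5 and 6 treat the best and the worst sample sets, and Section 7 concludes.

## 2 Framework

We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, $e_\xi(x)=e^{i\xi\cdot x}$ and $\|g\|_X=\sup_X|g|$. The spectrum of $f$ is the support of $\hat f$. Balls $B(x,r)$ are closed. A set is $\delta$-separated if its points are at least $\delta$ apart.

### 2.1 Assumptions

The first assumption restates that of Luo and Xu, up to the normalization of the Fourier transform.

**Assumption 1 (HLFDF).** Fix $\rho,p>0$. The real function $f$ is continuous and integrable on $\mathbb R^n$. For $r=1,2$, the tails $t_{r,j}=\|\hat f\|_{L_r(|\xi|>2^{j/n}\rho)}$ are finite and satisfy
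$$
t_{r,j+1}<\frac{p}{1+p}\,t_{r,j}\qquad(j\ge0).
$$

Let $\mathcal F$ be the set of these functions with $\max(\|\hat f\|_{L_1},\|\hat f\|_{L_2})\le1$. Their smoothness $s$ is defined by $2^{-s/n}=p/(1+p)$.

**Assumption 2 (Domain).** The compact set $\Omega$ satisfies the interior cone condition: each of its points is the vertex of a cone in $\Omega$ of fixed angle and fixed radius $r_0$. Moreover, one of the following holds.

- *Smooth case.* $\Omega$ is the closure of an open set with $C^2$ boundary. We put $\kappa=n$.
- *Corner case.* There are $x_0\in\Omega$, a unit vector $e$ and $c>0$ with $(x-x_0)\cdot e\ge c|x-x_0|$ on $\Omega$. We put $\kappa=1$.

The corner case includes boxes and convex polytopes. After a rigid motion we have $0\in\Omega\subset\{x_1\ge0\}$. In the corner case we take $x_0=0$ and let $e$ be the first coordinate vector.

### 2.2 Convergence orders

Let $\mathcal I f$ be the interpolant of $f$ on $\chi\subset\Omega$ from the span of the functions $e^{-\sigma^2|\cdot-x_j|^2}$, $x_j\in\chi$.

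**Definition 1.** Put
$$
E(\chi,\sigma)=\sup_{f\in\mathcal F}\|f-\mathcal If\|_\Omega,\qquad E(\chi)=\inf_{\sigma>0}E(\chi,\sigma).
$$
The best and worst fractions of the order are
$$
\theta_+(\tau)=\limsup\frac{\log E(\chi)}{s\log h_\chi},\qquad \theta_-(\tau)=\liminf\frac{\log E(\chi)}{s\log h_\chi},
$$
where $h_\chi\to0$ through all sets with $h_\chi\le\tau q_\chi$.

Such sets exist for every $\tau\ge2$, since maximal separated sets qualify. The cone condition gives $q_\chi\le h_\chi$ once $h_\chi<r_0$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $\Omega,\rho,p$, such that for all $\tau\ge2$,*
$$
c\tau^{-\kappa}\le1-\theta_+(\tau)\le C\tau^{-\kappa},\qquad c\tau^{-2}\le\theta_-(\tau)\le C\tau^{-2}.
$$

**Remark 1.** Suppose that $h_{\chi_j}\asymp2^{-j/n}$, so that the sampling density doubles at each step, and that $\tau$ is fixed. Then for every choice of the $\sigma_j$ and all large $j$,
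$$
E(\chi_j,\sigma_j)\ge\Big(\frac p{1+p}\Big)^{(1-c\tau^{-\kappa}/2)j}.
$$
Hence the bound in Lemma 5 of Luo and Xu cannot hold uniformly over $\mathcal F$. It becomes true, for suitable $\sigma_j$ and large $j$, if $p/(1+p)$ is raised to the power $c\tau^{-2}/2$.

**Remark 2.** The class $\mathcal F$ enters only through Lemma 1. That lemma also holds for the unit ball of $C^s(\mathbb R^n)$, by Jackson's theorem and Fourier inversion. Theorem 1 therefore holds for Hölder classes too.

### 2.3 Scaling and known facts

Each proof uses a small unit of length $h$. In this unit the domain and the kernel are
$$
D=\Omega/h,\qquad \phi(y)=e^{-|y|^2/M},\qquad M=(\sigma h)^{-2}.
$$
We put $\ell=\log(1/h)$. The scaled nodes $x_j$ are $\delta$-separated for some $\delta\le1$.

Constants $c,C$ depend only on $\Omega,\rho,p$, unless a subscript indicates otherwise; numbered constants are fixed once chosen. All statements are for sufficiently small $h$. The threshold may depend on fixed parameters such as $\delta$, but not on $\chi$ or $\sigma$.

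Let $V$ be the complex span of the $\phi(\cdot-x_j)$, let $\Phi=(\phi(x_i-x_j))$, and let $L_j\in V$ be the Lagrange functions. Put
$$
\lambda=\max_j\|L_j\|_D,\qquad \Lambda=\Big\|\sum_j|L_j|\Big\|_D.
$$

The native space $\mathcal N$ of $\phi$ has a translation invariant norm $\|\cdot\|$. It consists of the functions $\phi F$, with $F=\sum a_\alpha y^\alpha$ entire, for which
$$
\|\phi F\|^2=\sum_\alpha|a_\alpha|^2\alpha!\Big(\frac M2\Big)^{|\alpha|}=\Big(\frac2{\pi M}\Big)^n\int_{\mathbb C^n}|F(z)|^2e^{-2|z|^2/M}dz \tag{1}
$$
is finite (Steinwart et al., 2006). In this space $\mathcal I$ is the orthogonal projection onto $V$. Thus $|g-\mathcal Ig|\le P\|g\|$, where
$$
P(x)=\sup\{|g(x)|:\|g\|\le1,\ g|_\chi=0\}\le1
$$
is the power function.

Formula (1) and translation invariance give $|g(x+iy)|\le e^{2|y|^2/M}\|g\|$. Let $T$ be the Taylor polynomial of $g$ of degree less than $k$ at a real point $x$. Cauchy's estimate on the radius $\sqrt{kM}$ gives, with $C_0=4e^4$,
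$$
|g-T|(x+z)\le\Big(\frac{C_0r^2}{kM}\Big)^{k/2}\|g\|\qquad(z\in\mathbb C^n,\ |z|\le r,\ C_0r^2\le kM). \tag{2}
$$

For $r\le r_0/h$, each $x\in D$ is a vertex of a parallelepiped $\Pi(x,r)\subset D\cap B(x,r)$ of fixed shape and of size proportional to $r$.

We use the inequalities of Markov and Bernstein on an interval, and the following four results. Here $T$ is a polynomial and $\Pi$ is a parallelepiped.

**(F1)** If $\deg T\le k$ and $z\in\mathbb C^n$, then
$$
|T(z)|\le\Big(1+C\sqrt{\operatorname{dist}(z,\Pi)/\operatorname{diam}\Pi}\Big)^{2nk}\|T\|_\Pi,
$$
where $C$ depends only on the shape of $\Pi$. This is the Bernstein–Walsh inequality applied in each variable.

**(F2)** There is an integer $\gamma_n$ with the following property. If $\Pi$ is cut into $(\gamma_nk)^n$ equal cells, $X$ meets every cell, and $\deg T<k$, then $\|T\|_\Pi\le e^{2n\gamma_nk}\|T\|_X$ (Madych and Nelson, 1992).

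**(F3)** If a univariate $T$ of degree at most $k\le m$ is bounded by $1$ at $m+1$ equispaced points, then it is bounded by $Ce^{Ck^2/m}$ between them, with $C$ absolute (Coppersmith and Rivlin, 1992).

**(F4)** Let $S(\xi)=\sum a_je^{i\xi\cdot x_j}$ with $1$-separated $x_j$. Then
$$
\int_{B(0,K)}|S|^2\ge c|a|^2,\qquad \int_{B(\xi_0,1)}|S|^2\le C|a|^2
$$
for all $K\ge K_0$ and all $\xi_0$, where $c,C,K_0$ depend only on $n$. These are the multivariate Ingham inequalities (Komornik and Loreti, 2005).

## 3 Lemmas related to Gaussian interpolation

### 3.1 Approximants and test functions

The first lemma is stated in the original variables.

**Lemma 1.** *(i) For $f\in\mathcal F$ and $R\ge\rho$, there is $g$ with spectrum in $B(0,R)$ such that $\|g\|_{\mathbb R^n}\le C$ and $\|f-g\|_{\mathbb R^n}\le CR^{-s}$.*

*(ii) Let $s'>s$. If $g$ is a real Schwartz function with $|\hat g(\xi)|\le(1+|\xi|)^{-n-s'}$, then $E(\chi,\sigma)\ge c_{s'}\|g-\mathcal Ig\|_\Omega$.*

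*Proof.* For (i), truncate $\hat f$ and use $t_{1,j}\le2^{-js/n}$.

For (ii), let $\hat G$ be smooth, real, even and equal to $|\xi|^{-n-s'}$ for $|\xi|\ge\rho$. All its derivatives are integrable, so $G$ is continuous and integrable. For both $G$ and $G+\varepsilon g$, the ratio of successive tails in either norm is at most $\frac{1+\varepsilon}{1-\varepsilon}2^{-s'/n}$. This is less than $2^{-s/n}$ for a small $\varepsilon=\varepsilon(s')$. Both functions therefore lie in $C_{s'}\mathcal F$, and the claim follows from the linearity of $\mathcal I$. ∎

In particular, $E(\chi,\sigma)\ge c_f\|f-\mathcal If\|_\Omega$ for each fixed real Schwartz function $f$. This covers the constant $1$, which has such an extension from $\Omega$.

**Lemma 2.** *For $s'>s$, we have $E(\chi,\sigma)\ge c_{s'}(\delta h)^{s'}(\lambda-1)$. Moreover, there is $c_0>0$ such that $E(\chi,\sigma)\ge c$ whenever $M\le c_0\delta^2$.*

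*Proof.* Take a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le1=\psi(0)$. The interpolant of $\psi((\cdot-x_j)/\delta)$ is $L_j$. In the original variables, this bump multiplied by $c_{s'}(\delta h)^{s'}$ satisfies Lemma 1(ii). This proves the first claim.

If $c_0$ is small, then $\sum\phi(x-x_j)\le1/4$ for every $x$, where the sum is over the nodes at distance at least $\delta/2$ from $x$. Hence $\|\Phi^{-1}\|_{\infty\to\infty}\le4/3$. At a point of $D$ at distance exactly $\delta/2$ from a node, we get $|\mathcal I1|\le1/3$. ∎

### 3.2 Power function and locality

The next lemma follows the argument of Madych and Nelson, keeping track of $M$.

**Lemma 3.** *Let $x\in D$, and suppose that every unit ball contained in $D\cap B(x,r_0/h)$ contains a node. Then $P(x)\le(C_1k/M)^{k/2}$ for all integers $1\le k\le c_1/h$.*

*Proof.* We may assume $C_1k\le M$. Choose $C$ so large that each cell of $\Pi(x,Ck)$ in (F2) contains a unit ball. Let $\|g\|\le1$ and $g|_\chi=0$, and let $T$ be as in (2). Then $|T|\le(C_0C^2k/M)^{k/2}$ at the nodes in $\Pi(x,Ck)$. Since $g(x)=T(x)$, (F2) gives the claim with $C_1=C_0C^2e^{4n\gamma_n}$. ∎

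We decrease $c_1$ so that $c_1\le1/(e^2C_1)$.

The next proof combines the usual Fourier bound for $\Phi$ with the exponential conjugation of Combes and Thomas (1973).

**Lemma 4.** *If $M\ge c_0\delta^2$, then $\|\Phi^{-1}\|_{2\to2}\le e^{CM/\delta^2}$ and*
$$
|L_j(x)|\le\exp\big(CM/\delta^2-c\delta|x-x_j|/M\big)\qquad(x\in\mathbb R^n).
$$
*Consequently $\Lambda\le e^{CM/\delta^2}$ and $\Lambda\le C(M/\delta^2)^{2n}\lambda$.*

*Proof.* By scaling, let $\delta=1$. For $|v|\le1/(2K)$, put $\Phi_v=(\phi(x_i-x_j-v))$. For a real vector $a$, with $S$ as in (F4),
$$
(4\pi/M)^{n/2}a^{\mathsf T}\Phi_va=\int e^{-M|\xi|^2/4}\cos(\xi\cdot v)|S(\xi)|^2d\xi.
$$
The cosine exceeds $1/2$ on $B(0,2K)$. Outside this ball, the Gaussian factor is at most $e^{-MK^2/2}e^{-c_0|\xi|^2/8}$. By (F4), the integral is at least
$$
\big(ce^{-MK^2/4}-Ce^{-MK^2/2}\big)|a|^2,
$$
with $c,C$ independent of $K$. Fixing a large $K$ gives $\|\Phi_v^{-1}\|_{2\to2}\le e^{CM}$.

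Now $\Phi_v=e^{-|v|^2/M}W\Phi W^{-1}$, where $W=\operatorname{diag}(e^{2v\cdot x_i/M})$. Taking $v$ of length $1/(2K)$ in the direction of $x_i-x_j$ yields
$$
|(\Phi^{-1})_{ij}|\le e^{CM-|x_i-x_j|/(KM)}.
$$
The bound for $L_j=\sum_i(\Phi^{-1})_{ij}\phi(\cdot-x_i)$ and the first bound for $\Lambda$ follow by summation. The nodes outside $B(x,CM^2)$ contribute at most $1$ to $\sum_j|L_j(x)|$, which gives the second bound. ∎

### 3.3 Bandlimited functions

**Lemma 5.** *Fix $0<b\le1$. Suppose that $P\le e^{-bM}$ on $D$ and that $M$ is large in terms of $b$ and $\delta$. Then every bounded $g$ with spectrum in $B(0,\sqrt b/2)$ satisfies*
$$
\|g-\mathcal Ig\|_D\le e^{-bM/2}\|g\|_{\mathbb R^n}.
$$
*Consequently*
$$
E(\chi,\sigma)\le Ce^{-bM/2}+C_bh^s\Lambda. \tag{3}
$$

*Proof.* Let $\|g\|_{\mathbb R^n}=1$, so that $|g(x+iy)|\le e^{\sqrt b|y|/2}$. Write
$$
g=(\pi M)^{-n/2}\int g_z\,dz,\qquad g_z=g\,\phi(\cdot-z).
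$$
By (1) and the inequality $\sqrt b|y|\le bM/4+|y|^2/M$, we have $\|g_z\|\le2^{n/4}e^{bM/8}$.

Fix $x\in D$. The range $|z-x|\le M^3$ contributes at most $CM^{3n}e^{-7bM/8}$ to $|g-\mathcal Ig|(x)$. For the other $z$, Lemma 4 gives
$$
|g_z(x)|+|\mathcal Ig_z(x)|\le e^{C_\delta M-c_\delta|x-z|/M},
$$
so they contribute at most $e^{-c_\delta M^2/2}$. This proves the first claim. For (3), use Lemma 1(i) with $R=\sqrt b/(2h)$. ∎

### 3.4 Plane waves

We now show that an accurate and stable interpolant reproduces windowed plane waves up to a fixed frequency. It is essential that this frequency does not depend on $\delta$.

**Lemma 6 (Wide kernels).** *There is a constant $0<\omega\le1$ with the following property. If $x$ satisfies the hypothesis of Lemma 3 and $k=\lfloor c_1\min(M,1/h)\rfloor\ge1$, then*
$$
|\phi e_\xi-\mathcal I(\phi e_\xi)|(x)\le3\Lambda e^{-k/2}\qquad(|\xi|\le\omega).
$$

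*Proof.* Let $T$ be the Taylor polynomial of $e_\xi$ at $0$ of degree less than $k$. On $D$,
$$
\phi(y)|y|^k\le\min\big(\sqrt{kM},\operatorname{diam}D\big)^k\le(Ck)^k.
$$
Hence $\|\phi(e_\xi-T)\|_D\le(C\omega k)^k/k!\le e^{-k}$ for small $\omega$. The interpolation error of this remainder is at most $2\Lambda e^{-k}$.

Put $t=M/(e^2C_1k)\ge1$. By (1) and Lemma 3,
$$
\|\phi T\|^2=\sum_{j<k}\frac{(M|\xi|^2/2)^j}{j!}\le t^ke^{M\omega^2/(2t)},\qquad P(x)^2\le(e^2t)^{-k}.
$$
Since $M/t=e^2C_1k$, we get $P(x)\|\phi T\|\le e^{-k/2}$ for small $\omega$. ∎

**Lemma 7 (Narrow kernels).** *Fix $A\ge1$, and let $f_0(y)=e^{-h^2|y|^2}$. There is $0<\omega\le1$, depending only on $A,\Omega,s$, with the following property. If $c_0\delta^2\le M\le A\ell$ and $\|f_0-\mathcal If_0\|_D\le h^{s/2}$, then*
$$
\|f_0e_\xi-\mathcal I(f_0e_\xi)\|_D\le2\Lambda h^{s/4}\qquad(|\xi|\le\omega).
$$

*Proof.* Put $\gamma=h^2M\le1/2$ and $g=f_0-\mathcal If_0$. A Gaussian integral gives $\|f_0\|^2=(\gamma(2-\gamma))^{-n/2}$. Since $\mathcal I$ is an orthogonal projection, $\|g\|\le\|f_0\|\le h^{-n}$.

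Fix $x\in D$, and apply (2) with $r=\sqrt{M\ell}$ and $k=\lceil(e^2C_0+n+s)\ell\rceil$. The Taylor polynomial $T$ is within $h^s$ of $g$ on the complex ball of radius $r$. Hence $|T|\le2h^{s/2}$ on $\Pi(x,r)$. If $|z|\le\omega M$, then $|z|\le\omega\sqrt A\,r$. For small $\omega$, (F1) therefore gives
$$
|g(x+z)|\le2h^{s/2}e^{C\ell(\omega\sqrt A)^{1/2}}+h^s\le h^{s/4}. \tag{4}
$$

For real $\zeta$, define $(J_\zeta F)(y)=e^{i\zeta\cdot y}F(y+iM\zeta/2)$. Direct calculation shows that
$$
J_\zeta\phi(\cdot-x_j)=e^{i\zeta\cdot x_j+M|\zeta|^2/4}\phi(\cdot-x_j),\qquad J_\zeta f_0=e^{\gamma M|\zeta|^2/4}f_0e_{(1-\gamma)\zeta}.
$$
In particular, $J_\zeta V=V$. Take $\zeta=\xi/(1-\gamma)$, so that $|M\zeta/2|\le\omega M$. Then $f_0e_\xi$ differs from an element of $V$ by $e^{-\gamma M|\zeta|^2/4}J_\zeta g$. By (4), this difference is at most $h^{s/4}$ on $D$. Since $\mathcal I$ fixes $V$, the claim follows. ∎

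## 4 The loss forced by quasi-uniformity

### 4.1 An obstruction at the boundary

Near the boundary, bandlimited functions have more degrees of freedom than a separated set has points. The next lemma turns this into instability.

**Lemma 8.** *There is a constant $C_3$ with the following property. Fix $\alpha>0$ and $0<\omega\le1$, and put $R=\alpha\ell$. Suppose that $e^{-|y|^2/R}\le F(y)\le1$ and*
$$
|Fe_\xi-\mathcal I(Fe_\xi)|\le e^{-C_3R}\quad\text{on }D\cap B(0,R),\text{ for all }|\xi|\le\omega.
$$
*Then $\lambda\ge\exp(c\,\omega^{1+\kappa}\delta^\kappa R)$.*

*Proof.* Let $\eta=(c_2\omega\delta)^{2\kappa}$, where $c_2$ is a small constant. Put
$$
a=\eta R,\qquad k=\lfloor\omega\sqrt{aR}\rfloor,\qquad u(y)=\frac{y_1+|y|^2/R}{a}.
$$
Let $w=\sqrt{aR}$ in the smooth case and $w=a$ in the corner case. Use the coordinates $\tilde y=(y_1/a,y_2/w,\dots,y_n/w)$.

*Step 1: geometry.* On $D$ we have $u\ge0$. Moreover,
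$$
|\tilde y|\le C(1+u(y))\qquad\text{for }y\in D\text{ and for }|y|\ge2R. \tag{5}
$$
On $D$ this follows from $y_1\le au$, together with $|y|^2\le aRu$ in the smooth case and $|y|\le Cy_1$ in the corner case. For $|y|\ge2R$, it follows from $u\ge|y|/a$.

In the coordinates $\tilde y$, the set $D\cap\{u\le1\}$ contains a cube $Q$ of side $c$. In the corner case, this is because it contains $\Pi(0,a/2)$. In the smooth case, $D$ contains the tangent ball $\{|y|^2\le2Ry_1\}$. So the set contains all points with $|\tilde y|^2\le2\tilde y_1$ and $\tilde y_1+|\tilde y|^2\le1$.

By (F1) and (5), there is $C_2\ge1$ such that a polynomial $T$ of degree at most $m$ with $\|T\|_Q=1$ satisfies
$$
|T(y)|\le(C_2u(y))^{nm} \tag{6}
$$
for all $y$ as in (5) with $u(y)\ge1$.

*Step 2: a test function.* Put $U=e^8C_2$. By (5), at most $C\delta^{-n}aw^{n-1}$ nodes satisfy $u\le U$. Counting dimensions, we find a nonzero polynomial $T$ that vanishes at all of them and has degree at most
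$$
m\le C\delta^{-1}(aw^{n-1})^{1/n}=C\delta^{-1}\eta^{1/(2\kappa)}\sqrt{aR}=Cc_2\omega\sqrt{aR}.
$$
Choose $c_2$ so that $nm\le k/4$ and $a\le k/20$. Normalize $T$ by $\|T\|_Q=|T(x)|=1$, where $x\in Q$. Define the entire function
$$
g=T\cdot\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^k.
$$
Since $|x|^2/R\le a$ and $\sin1>e^{-1/5}$, we have $x\in D\cap B(0,R)$ and
$$
F(x)|g(x)|\ge e^{-k/4}. \tag{7}
$$

Where (6) applies, $|g|\le(C_2/u)^{k/4}$. For $i\ge0$, at most $C\delta^{-n}(2^iR)^n$ nodes satisfy $2^iU<u\le2^{i+1}U$. At each of them $|g|\le e^{-2k}2^{-ik/4}$. Since $k$ grows in proportion to $R$,
$$
\sum_j|g(x_j)|\le e^{-k}. \tag{8}
$$

*Step 3: its spectrum.* For complex $z$ we have $|u(z)|^{1/2}\le(|z|+R/2)/\sqrt{aR}$. Hence
$$
|g(z)|\le|T(z)|e^{\omega(|z|+R/2)}.
$$
On $B(0,2R)$, (F1) gives $|T|\le(C/\eta)^{k/4}\le e^{CR}$, because $k\le\sqrt\eta R$. Outside this ball, $|g(y)|\le(C_2R/|y|)^{k/4}$. Therefore $\|g\|_{L_2}\le e^{CR}$.

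The Paley–Wiener theorem, applied along every real direction, places the spectrum of $g$ in $B(0,\omega)$. Thus $\|\hat g\|_{L_1}\le e^{(C_3-1)R}$ for a constant $C_3\ge1$ that does not depend on $\alpha,\omega,\delta$.

*Step 4: conclusion.* Integrating the hypothesis against $\hat g$ gives $|Fg-\mathcal I(Fg)|(x)\le e^{-R}\le e^{-k}$. By (7) and (8),
$$
e^{-k/4}-e^{-k}\le|\mathcal I(Fg)(x)|\le\lambda e^{-k}.
$$
So $\lambda\ge e^{k/2}$, and $k\ge c\,\omega^{1+\kappa}\delta^\kappa R$. ∎

### 4.2 Loss of order

**Theorem 2.** *For every $\tau\ge2$, $\theta_+(\tau)\le1-c\tau^{-\kappa}$.*

*Proof.* Let $h=h_\chi$ and $\delta=2/\tau$, so that Lemma 3 applies throughout $D$. We claim that for every $\sigma$,
$$
E(\chi,\sigma)\ge ch^{s/2}\qquad\text{or}\qquad\lambda\ge h^{-c\delta^\kappa}. \tag{9}
$$
In the original variables, $f_0$ is the fixed function $e^{-|x|^2}$. By Lemmas 1 and 2, we may therefore assume that
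$$
M\ge c_0\delta^2,\qquad\|f_0-\mathcal If_0\|_D\le h^{s/2},\qquad\lambda\le h^{-s/10}.
$$

Suppose first that $M\ge A\ell$, where $A\ge1$ is a large constant. There are at most $C_\delta h^{-n}$ nodes, so $\Lambda\le h^{-n-s}$. Lemma 6 then bounds the error for $\phi e_\xi$ by $h^{s/8}$.

Suppose next that $M\le A\ell$. Then $\Lambda\le C_\delta\ell^{2n}h^{-s/10}$ by Lemma 4. Lemma 7 bounds the error for $f_0e_\xi$ by $h^{s/8}$.

In both cases Lemma 8 applies with $\alpha=\min(1,s/(8C_3))$, taking $F=\phi$ and $F=f_0$ respectively. Neither $\alpha$ nor $\omega$ depends on $\delta$, so (9) follows.

By (9) and Lemma 2, for every $s'>s$,
$$
E(\chi)\ge c_{s',\tau}\min\big(h^{s/2},h^{s'-c\delta^\kappa}\big).
$$
Let $h\to0$ and then $s'\downarrow s$. ∎

## 5 The best quasi-uniform samples

In this section $M=4s\ell$, and $\delta$ is smaller than a suitable constant.

### 5.1 Candidate sets

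**Lemma 9.** *There is a $\delta$-separated set $Y\subset D$, with fill distance at most $1$, such that for all $g\in\mathcal N$,*
$$
\|g\|_D\le Ce^{C\delta^\kappa M}\big(\|g\|_Y+e^{-M}\|g\|\big).
$$

**Remark 3.** On a smooth domain, only the normal direction needs fine resolution. We use sparse layers parallel to the boundary, at spacing about $\delta^n$. Staggering the layers keeps all points $\delta$ apart.

*Proof.* Put $S=\|g\|_D$ and $Z=\|g\|_Y+e^{-M}\|g\|$.

*The case $\kappa=1$.* Take $Y=\delta\mathbb Z^n\cap D$, and fix $x\in D$. The cone at $x$ contains a point $x'\in Y$ with $|x-x'|\le C\delta$. By compactness of the sphere, its directions include linearly independent integer vectors $v_1,\dots,v_n$ from a fixed finite list.

Put $m=\lceil M/\delta\rceil$. The parallelepiped $\Pi=x'+\sum_i[0,m\delta]v_i$ lies in $D$, and its $(m+1)^n$ grid points lie in $Y$. By (2), $g$ is within $e^{-M}\|g\|$ of a polynomial $T$ of degree at most $CM\le m$ on $\Pi\cup\{x\}$. Applying (F3) in each variable gives $\|T\|_\Pi\le Ce^{C\delta M}Z$. By (F1), passing from $\Pi$ to $x$ costs a factor $e^{C\sqrt{\delta M}}\le e^{C(1+\delta M)}$.

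*The smooth case with $n\ge2$.* For $x\in D$, (2) provides a Taylor polynomial $T_x$ of degree at most $C_4M$ that is within $e^{-M}\|g\|$ of $g$ on $B(x,3M)$. Markov's inequality on the sets $\Pi(y,M)$ gives
$$
|\nabla T_x|\le CM(S+Z)\quad\text{on }D\cap B(x,2M). \tag{10}
$$
Put $\varepsilon=1/(4C_4)$, and assume $\delta\le\varepsilon/2$. On any segment $\Gamma$ of length $2M$ centered at $x$, Bernstein's inequality gives
$$
|T_x(y)-T_x(x)|\le\tfrac12\|T_x\|_\Gamma\qquad(y\in\Gamma,\ |y-x|\le\varepsilon). \tag{11}
$$

Let $d$ be the signed distance to $\partial D$, positive inside. Within distance $c/h$ of the boundary it is $C^2$, with $|\nabla^2d|\le Ch$. For a large constant $C_5$, put $\beta=C_5\delta^n$ and define the layers
$$
\Sigma_i=\{d=i\beta\},\qquad1\le i\le m=\lceil2M/\beta\rceil.
$$

We choose points layer by layer. As long as some $x\in\Sigma_i$ is farther than $\varepsilon$ from all points chosen in $\Sigma_i$, we add a point of $\Sigma_i\cap B(x,\varepsilon/2)$ at distance at least $\delta$ from all points chosen so far. The points within each layer are then $\varepsilon/2$-separated.

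Such a point always exists. At most $1+\delta/\beta$ layers can interfere, and each has at most $C$ chosen points in $B(x,\varepsilon)$. These points exclude an area of at most
$$
C(1+\delta/\beta)\delta^{n-1}=C(\delta^{n-1}+1/C_5).
$$
For large $C_5$ and small $\delta$, this is less than the available area $c\varepsilon^{n-1}$. Finally, extend the chosen points to a maximal $\delta$-separated subset $Y$ of $D$.

We bound $g$ in three steps. First, suppose $d(x)\ge M$. Applying (11) to the nearest point of $Y$ gives
$$
|g(x)|\le S/2+2Z. \tag{12}
$$

Second, let $S_i=\|g\|_{\Sigma_i}=|g(x)|$ with $x\in\Sigma_i$, and let $\Delta$ be the tangent disc of radius $M$ at $x$. Every point of $\Delta$ is joined to $\Sigma_i$ by a segment in $D$ of length $O(hM^2)$. By (10),
$$
\|T_x\|_\Delta\le S_i+Z+ChM^3(S+Z).
$$
Some $y\in Y\cap\Sigma_i$ has $|y-x|\le\varepsilon$. Its projection $y'$ onto $\Delta$ satisfies $|y-y'|\le Ch$, so $|T_x(y')|\le Z+ChM(S+Z)$. By (11), $S_i\le|T_x(y')|+\frac12\|T_x\|_\Delta$. Hence
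$$
S_i\le C(Z+hM^3S).
$$

Third, suppose $0\le d(x)\le M$. The normal through $x$ meets the layers in $m$ equispaced points of $B(x,3M)$. The point $x$ is within $\beta$ of the segment they span. Apply (F3) and then (F1) to $T_x$ on this line to get
$$
|g(x)|\le Ce^{C\beta M}(Z+hM^3S). \tag{13}
$$
For small $\delta$ we have $e^{C\beta M}hM^3\to0$, because $M=4s\ell$. The terms containing $S$ in (12) and (13) can therefore be absorbed, which gives $S\le Ce^{C\beta M}Z$. ∎

### 5.2 Selection of the samples

Maximizing a determinant does not by itself give the fill distance we need. We therefore prescribe a sparse subset of the nodes.

Fix a Schwartz function $\psi$ with spectrum in $B(0,1/4)$ and $|\psi|\le1=\psi(0)$. Fix $K=K(n)$ so large that every $K$-separated set satisfies $\sum_{i\ne j}|\psi(x_i-x_j)|\le1/2$ for all $j$.

**Definition 2.** Let $\chi_0$ be a maximal $K$-separated subset of $Y$. Among all sets with $\chi_0\subset\chi\subset Y$, let $\chi$ maximize $e^{2M\#\chi}\det\Phi$.

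**Theorem 3.** *There is $\tau_0$ such that the following holds for $\tau\ge\tau_0$. With $\delta=2(K+1)/\tau$, the set of Definition 2 has uniformity constant $\tau$ and satisfies*
$$
E(\chi,\sigma)\le C_\tau\ell^{2n}h^{s(1-C\tau^{-\kappa})}\qquad\text{for }\sigma=\frac1{2h\sqrt{s\ell}}.
$$
*In particular, $\theta_+(\tau)\ge1-C\tau^{-\kappa}$.*

*Proof.* In the original variables, $\delta h/2\le q_\chi\le h_\chi\le(K+1)h$. This gives the uniformity constant, and also $\log h_\chi\sim\log h$.

Adding a node $y$ multiplies $\det\Phi$ by $P(y)^2$. By maximality, $P\le e^{-M}$ on $Y$. Apply Lemma 9 to the functions of norm at most one that vanish on $\chi$. For small $\delta$, this gives $P\le e^{-M/2}$ on $D$. Hence Lemma 5 applies with $b=1/2$.

Let $x_j\in\chi\setminus\chi_0$, and let $P_j$ be the power function of $\chi\setminus\{x_j\}$. Since $L_j$ is the interpolant of minimal norm,
$$
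\|L_j\|=1/P_j(x_j),\qquad|L_j(y)|\le P_j(y)/P_j(x_j).
$$
Removing $x_j$ cannot increase the objective, so $P_j(x_j)\ge e^{-M}$. Replacing $x_j$ by $y\in Y$ cannot increase it either, so $P_j(y)\le P_j(x_j)$. Thus $\|L_j\|\le e^M$ and $\|L_j\|_Y\le1$. Lemma 9 gives
$$
\|L_j\|_D\le Ce^{C\delta^\kappa M}.
$$

It remains to bound $\lambda_0=\max_{x_j\in\chi_0}\|L_j\|_D$. For $x_j\in\chi_0$, Lemma 5 shows that
$$
\mathcal I\psi(\cdot-x_j)=L_j+\sum_{i\ne j}\psi(x_i-x_j)L_i
$$
is bounded by $2$ on $D$. Splitting the sum between $\chi_0$ and the other nodes gives
$$
\lambda_0\le2+\lambda_0/2+C_\delta e^{C\delta^\kappa M}.
$$
Therefore $\lambda\le C_\delta e^{C\delta^\kappa M}$. By Lemma 4, $\Lambda\le C_\delta M^{2n}e^{C\delta^\kappa M}$. Now use (3) and $e^{-M/4}=h^s$. ∎

## 6 The worst quasi-uniform samples

**Theorem 4.** *For every $\tau\ge2$, $c\tau^{-2}\le\theta_-(\tau)\le C\tau^{-2}$.*

**Remark 4.** The lower bound uses only the cone condition. It is attained with an explicit parameter $\sigma\asymp\tau h_\chi^{-1}(\log(1/h_\chi))^{-1/2}$.

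*Proof.* *Lower bound.* Let $h=h_\chi$ and $\delta=2/\tau$. For large $M\le1/h$, Lemma 3 with $k=\lfloor c_1M\rfloor$ gives $P\le e^{-c_1M/2}$. By (3) and Lemma 4,
$$
E(\chi,\sigma)\le Ce^{-c_1M/4}+Ch^se^{C_6\tau^2M}.
$$
Taking $M=s\ell/(2C_6\tau^2)$ gives $\theta_-(\tau)\ge c\tau^{-2}$.

*Upper bound.* By Theorem 2 we may assume that $H=\tau/(2\sqrt n)\ge1$. Fix a ball $B_0\subset\Omega$ that does not contain $0$. Decrease $r_0$ so that $\operatorname{dist}(0,B_0)>2r_0$.

In $B_0/h$, take the points of the cubic lattice of spacing $H$ through the center. Add points of $D\setminus(B_0/h)$ for as long as the set remains $1$-separated. The resulting set $\chi$ has $\delta=1$ and fill distance at most $\sqrt nH$, so it has uniformity constant $\tau$. We consider three ranges of $M$.

If $M\le c_0$, then $E(\chi,\sigma)\ge c$ by Lemma 2.

Suppose that $M\ge A\ell$, where $A$ is a large constant independent of $\tau$. We claim that $\lambda\ge h^{-s}$. Otherwise $\Lambda\le Ch^{-n-s}$. Lemma 6 applies on $D\cap B(0,r_0/h)$ and bounds the error for $\phi e_\xi$ there by $h^{c_1A/4}$. Lemma 8 with $\alpha=c_1A/(4C_3)$ then gives $\lambda\ge h^{-cA}$, a contradiction for large $A$. Now Lemma 2, with $s'=s(1+\tau^{-2})$, yields
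$$
E(\chi,\sigma)\ge c_\tau h^{s/\tau^2}.
$$

Finally, suppose that $c_0\le M\le A\ell$. Move the origin to the center of $B_0/h$, and put
$$
\gamma=e^{2\pi^2M/H^2},\qquad G(y)=(\pi M)^{-n/2}\phi(y)\big(1-\gamma\cos(4\pi y_1/H)\big).
$$
Gaussian integration gives $\int G=1-1/\gamma$, $\int|G|\le2\gamma$, and
$$
\int G(y)\phi(y-z)\,dy=2^{-n/2}e^{-|z|^2/(2M)}\big(1-\cos(2\pi z_1/H)\big).
$$
The last expression vanishes at the lattice nodes and is $O(e^{-c/(h^2\ell)})$ at the others.

By Lemma 4, the coefficients of $\mathcal I1$ have total modulus at most $h^{-C}$. Hence $\int G\,\mathcal I1=o(1)$. Since also $\gamma\le h^{-C}$, the integral of $G(1-\mathcal I1)$ outside $D$ is $o(1)$. It follows that
$$
1-1/\gamma\le2\gamma\|1-\mathcal I1\|_D+o(1).
$$
The left side is at least $c_\tau$, so
$$
E(\chi,\sigma)\ge c_\tau/\gamma\ge c_\tau h^{2\pi^2A/H^2}.
$$

In all three ranges $E(\chi,\sigma)\ge c_\tau h^{C/\tau^2}$. Since $\log h_\chi\sim\log h$, the upper bound follows. ∎

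*Proof of Theorem 1.* Combine Theorems 2, 3 and 4. For $2\le\tau<\tau_0$, the bound $1-\theta_+\le C\tau^{-\kappa}$ follows from $\theta_+\ge\theta_->0$ after enlarging $C$. ∎

## 7 Conclusions

For Gaussian interpolation of finitely smooth objectives, the uniformity constant affects the order of convergence itself. Every quasi-uniform family, including farthest-point sampling, converges algebraically under a suitable kernel width, and none attains the full order. The full order can be approached by allowing the constant to grow. Retaining a fraction $1-\varepsilon$ of it requires $\tau$ of order $\varepsilon^{-1/n}$ on a smooth domain and of order $\varepsilon^{-1}$ on a box, and these values suffice.

The results concern exact interpolation on a fixed domain, with a width that may depend on the samples' locations and on the function class. They do not cover a width fitted to the observed values, or regression with a nugget. The constants also depend on the domain, so a complexity bound for a full run of a contraction method would need control of the geometry of all its contraction sets.
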